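# The Price of One-Bit Feedback and of Censoring in Feature-Based Inventory Control

Claude

*Autonomous unpublished manuscript*

## Abstract

***Problem definition:*** Gradient methods for feature-based inventory control learn $N$ demand coefficients from one bit per period: whether demand reached the target level. We ask how small the $T$-period regret of any policy with this feedback can be, and whether sales records remove the limitation. ***Academic/practical relevance:*** Without features, this bit yields the same order of regret as fully observed demand. We show that the equivalence breaks down with many features. ***Methodology:*** We construct instances in which informative orders are expensive, and we match the resulting lower bounds with an algorithm that places occasional random orders. ***Results:*** Let demand be bounded and linear in bounded features, with bounded coefficients and i.i.d. errors whose density is at least $\theta\ge0$ on its support interval. For $2\le N\le T$ and $L=N\log(1+T/N)$, the minimax cumulative regret under one-bit feedback is of order
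$$\theta^{-1}\log(1+\theta\sqrt T)+\min\{L/\theta,\;L^{2/3}T^{1/3}\}.$$
This holds for perishable inventory and, if mean demand is bounded away from zero, for nonperishable inventory. If inventory is perishable and the error law may vary while the optimal safety stock stays constant, sales data give the same rate, whereas uncensored demand reduces the second term to $L$. In that model censoring can raise the regret from order $\sqrt T$ to order $T^{2/3}$. ***Managerial implications:*** With many features, tuning step sizes and shrinkage is not enough. It can pay to order quantities that are known to be suboptimal.

**Keywords:** Censored Demand, Minimax Regret, Feature Information, Inventory

## 1 Introduction

A retailer who runs out of stock learns that the order was too small, but not which of the many drivers of demand was underestimated. Ding, Huh and Rong (2024), henceforth DHR, study this difficulty in a lost-sales system whose demand is linear in observed features. Their feature-based adaptive inventory (FAI) and dynamic shrinkage (DS) algorithms update every coefficient from a single stockout indicator. They trace the poor early performance of FAI partly to this mismatch between a binary signal and a long coefficient vector. How much of the loss could a better algorithm recover, and how much is due to the signal itself?

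We answer this question up to constant factors, jointly in the horizon, the number of features and the lower bound on the error density. We then use the same method to measure the cost of censoring.

### 1.1 Literature Review

Three lines of research bear on our results.

**Censored demand without features:** Burnetas and Smith (2000) and Huh and Rusmevichientong (2009) learn from stockout indicators. The latter obtain regret $O(\sqrt T)$, and $O(\log T/\theta)$ for perishable inventory when the density is at least $\theta$. Besbes and Muharremoglu (2013) find that censoring calls for active exploration when demand is discrete, but not when it is continuous. Lyu et al. (2024) prove an $\Omega(\log T/\theta)$ bound even for uncensored demand. Their hard densities are low in the middle and high at the sides, and we borrow this shape. Lugosi et al. (2017) find the cost of censoring negligible under adversarial demand. Censoring does hurt when the data come from inventory levels fixed beforehand (Kumar and Mouchtaki, 2026). In our model the decision maker (DM) chooses the levels freely.

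**Models with features:** Ban and Rudin (2019) treat the feature-based newsvendor with uncensored data, and Shen et al. (2024) analyze subgradient methods for online quantile regression. DHR is the closest work. Han et al. (2026) add pricing, assume i.i.d. features and explore with high inventory; their lower bound uses a featureless pricing instance. Noisy contextual search (Liu et al., 2020; Sakaue, 2026) also has binary feedback, but each comparison there has a fixed advantage over a coin flip. Here the advantage vanishes near the optimal order.

**Online convex optimization and learning costs:** In the perishable case, gradient descent (Zinkevich, 2003) gives $O(\sqrt{NT})$, and the online Newton method (Hazan et al., 2007) gives $O(N\log T/\theta)$. We know of no better guarantee for indicator feedback. We use the Newton method with the projection of Luo et al. (2016), and we estimate means through uniform thresholds, as Fan et al. (2024) do in pricing. Sharing slopes across quantiles is a familiar statistical idea (Zou and Yuan, 2008). Our lower bounds combine Assouad's method (see Tsybakov, 2009) with the idea of bounding information by regret, which is used in pricing by Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014).

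### 1.2 Main Results and Contributions

Define
$$L=N\log\Big(1+\frac TN\Big),\qquad A(n)=\frac{\log(1+\theta\sqrt n)}{\theta},\qquad B=\min\Big\{\frac L\theta,\;L^{2/3}T^{1/3}\Big\}.\tag{1}$$
For $\theta=0$, read $A(n)=\sqrt n$ and $L/\theta=\infty$. We abbreviate $A=A(T)$, which is the cost of learning without features. All results are under the boundedness assumptions of Section 2.

First, with i.i.d. errors, the minimax regret of policies that use only stockout indicators is of order $A+B$, with no logarithmic gap (Theorem 2). The hard instances lie in the model of DHR. For $\theta=0$ the rate is $\sqrt T+L^{2/3}T^{1/3}$. It improves on $\sqrt{NT}$, and it matches the featureless rate exactly when $L=O(T^{1/4})$. For fixed $N$ and $\theta>0$ the rate is logarithmic, also for nonperishable inventory with mean demand bounded away from zero, where DHR state $O(\sqrt T)$.

Second, an indicator policy that keeps its coefficients in a small box around the optimal ones can be forced to incur $\Omega(\sqrt{NT})$ when $\theta\le\sqrt{N/T}$ (Proposition 8). This covers FAI and DS on that box, whatever their step sizes and shrinkage factors.

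Third, we let the error law vary, requiring only that the mean demand plus a constant safety stock be optimal. For perishable inventory, the minimax regret is then of order $A+B$ with sales data and $A+L$ with uncensored demand (Theorem 9). The ratio reaches order $T^{1/6}$. This lower bound needs the varying error law, and we do not determine the rate for sales data under i.i.d. errors.

### 1.3 Organization of the Paper

Section 2 sets up the model and Section 3 gives the algorithm. Section 4 determines the minimax regret of indicator policies. Section 5 compares sales with uncensored demand, and Section 6 concludes. Routine proofs are in the Appendix.

## 2 Problem Formulation

Let $2\le N\le T$. The unit holding cost $h>0$ and lost-sales cost $b>0$ are scaled so that $b+h=1$. Write $\kappa=\min\{b,h\}$, and let $\mathbf e_i$ be the $i$-th unit vector.

**Random Demand:** Demand in period $t$ is $D_t=w\cdot x_t+\delta_t$. The feature vector $x_t\in\mathbb R^N$ may depend on the past in any way. Let $\mathcal F_t$ contain $x_t$ and everything that happened before period $t$.

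**Assumptions:** Fix $\theta\in[0,\kappa]$ and $\rho\in(0,1/2]$.

(a) $w\in[-1,1]^N$ and $D_t\in[0,1]$.

(b) $x_t$ is nonnegative, its first component is $1$, and $\|x_t\|^2\le2$.

(c) The errors have a common law with mean zero, and $\delta_t$ is independent of $\mathcal F_t$.

(d) If $\theta>0$, the law of $\delta_t$ given $\mathcal F_t$ has a density that is at least $\theta$ on an interval and zero elsewhere. If $\theta=0$, no density is required.

(e) In the nonperishable case, $w\cdot x_t\ge\rho$.

The DM knows $T$ and $\theta$, but neither $w$ nor the error law.

**System Dynamics.** Period $t$ starts with inventory $u_t$, where $u_1=0$.

(i) The DM sees $x_t$ and picks a desired level $\hat y_t\in[0,1]$, possibly using fresh independent randomness.

(ii) The implemented level is $y_t=\max\{\hat y_t,u_t\}$.

(iii) The cost is $h[y_t-D_t]^++b[D_t-y_t]^+$. Then $u_{t+1}=0$ in the perishable case and $u_{t+1}=[y_t-D_t]^+$ in the nonperishable case.

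A policy computes desired levels from the features, its own randomness and its past observations. An *indicator policy* observes only $I_t=\mathbf 1\{D_t<\hat y_t\}$; FAI and DS are of this kind. A *sales policy* observes $\min\{D_t,y_t\}$, and a *demand policy* observes $D_t$. Each observation in this list determines the preceding one.

**Clairvoyant Optimal Policy and Objectives.** Let $q$ be a $b$-quantile of the error law, and put $w^*=w+q\mathbf e_1$. We restate Proposition 1 of DHR.

**Proposition 1.** *The levels $y_t^*=w^*\cdot x_t$ lie in $[0,1]$, are feasible, and minimize the conditional expected cost of every period. Moreover $|q|\le1$.*

If $F_t$ is the distribution function of $D_t$ given $\mathcal F_t$, the excess cost of level $y$ is
$$G_t(y)=\int_{y_t^*}^{y}(F_t(s)-b)\,ds .$$
The regret is $E\sum_{t=1}^TG_t(y_t)$, which is $T$ times the average regret of DHR. The *minimax regret* of a class of policies is the infimum over that class of the supremum over instances.

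## 3 Feature-Based Probing Algorithm

When the density near the optimal level is low, an indicator observed there says little about $w$. But $w$ also determines mean demand, which can be measured directly. If $\hat y_t$ is uniform on $[0,1]$, then $1-I_t$ has conditional mean $w\cdot x_t$. We call such an order a *probe*. The algorithm feeds both probes and cost gradients into an estimate $z_t$ of the coefficients, and it learns a safety stock $c_t$ separately.

**Algorithm 1: Feature-Based Probing Algorithm.**

**Initialization.** Set $\lambda=\frac12\max\{\theta,(L/T)^{1/3}\}\le\frac12$, $\tilde z_1=0$ and $c_1=0$. Let $V_0$ be the identity matrix and $\varepsilon_t=1/(A+\theta t/8)$.

**Main Step.** Let $z_t$ be the projection of $\tilde z_t$ onto $\{z:0\le z\cdot x_t\le1\}$ in the norm $\|z\|_{V_{t-1}}=(z^\top V_{t-1}z)^{1/2}$.

*High density, $\theta\ge(L/T)^{1/3}$.* Set $\hat y_t=z_t\cdot x_t$ and $\xi_t=I_t-b$.

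*Low density, $\theta<(L/T)^{1/3}$.* Let $\bar y_t=z_t\cdot x_t+c_t$.

- With probability $\lambda^2$, probe, and set $g_t=0$ and $\zeta_t=(z_t\cdot x_t-1+I_t)/\lambda$.
- Otherwise set $\hat y_t=P_{[0,1]}(\bar y_t)$, $g_t=\mathbf 1\{D_t<\bar y_t\}-b$ and $\zeta_t=0$.

Then set $\xi_t=g_t+\zeta_t$ and $c_{t+1}=P_{[-1,1]}(c_t-\varepsilon_tg_t)$.

In both regimes, update
$$V_t=V_{t-1}+\lambda x_tx_t^\top,\qquad \tilde z_{t+1}=z_t-\xi_tV_t^{-1}x_t.\tag{2}$$

Here $P$ denotes projection onto an interval. The quantity $\mathbf 1\{D_t<\bar y_t\}$ equals $I_t$ if $\bar y_t\le1$ and equals $1$ otherwise, so this is an indicator policy.

## 4 Minimax Regret of Indicator Policies

Below, $c$ denotes a positive constant that depends only on $b$ and may change from line to line. In Lemmas 4 and 5 it may also depend on $K$.

**Theorem 2.** *Under Assumptions (a)–(e):*

*a. Lower bound: In both inventory cases, every indicator policy has regret at least $c(A+B)$ on some instance with a deterministic feature sequence.*

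*b. The perishable inventory case: Algorithm 1 has regret at most $20(A+B)$.*

*c. The nonperishable inventory case: Algorithm 1 has regret at most $40(A+B)/\rho$.*

### 4.1 Lower Bound

All hard instances have demand in $[1/2,1]$, so Assumption (e) holds and $u_t\le1/2$. Replacing $\hat y_t$ by $\max\{\hat y_t,1/2\}$ then changes no indicator, raises no cost and makes every desired level feasible. We may therefore work in the perishable case.

#### 4.1.1 Connection between information and regret

We describe demands and levels by the coordinate $s=32(y-3/4)$. This multiplies regret by $32$ and divides densities by $32$.

Let $0<f\le\kappa/32$. A *family with floor $f$* consists of laws $P_\nu$, $\nu\in[0,\kappa/4]$, with two properties. The $b$-quantile of $P_\nu$ is $\nu$. Its density is at least $f$ on an interval that contains $[-2,2]$ and lies in $[-8,8]$, and is zero elsewhere. Assumption (d) thus holds if $32f\ge\theta$. Let $G_\nu(s)$ be the excess cost of level $s$ under $P_\nu$.

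For two laws with densities $p,p'$, let $\chi=\int(p-p')^2/(p+p')$. Like every Csiszár divergence, it is jointly convex and cannot increase when the observation is coarsened. Write $\chi(s;\nu,\nu')$ for its value between the laws of the policy's observation at level $s$ under $P_\nu$ and $P_{\nu'}$.

**Lemma 3.** *Run a policy on two systems with the same deterministic features and with independent demands of laws $P_{\nu_t}$ and $P_{\nu'_t}$, respectively. Let $s_t$ be its levels, let $E,E'$ be the two expectations, and let $X=\frac12(E+E')\sum_{t\le m}\chi(s_t;\nu_t,\nu_t')$. For every $t\le m$,*
$$E\,G_{\nu_t}(s_t)+E'G_{\nu'_t}(s_t)\ge\frac f8(\nu_t-\nu_t')^2(1-\sqrt X).$$

The next lemma is the core of the argument. Its hypothesis says that any information beyond a small free amount must be paid for in regret.

**Lemma 4.** *Let $f\ge\kappa(L/T)^{1/3}/32$. Suppose that, for all $s$ and all $\nu,\nu'$ with $|\nu-\nu'|\le\sqrt f$,*
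$$\chi(s;\nu,\nu')\le K\big[f^2|\nu-\nu'|^2+\sqrt f\,|\nu-\nu'|\,G_\nu(s)\big].\tag{3}$$
*Then there is a feature sequence satisfying (b) with the following property. For every policy there is $\omega\in\{0\}\times[0,\kappa/4]^{N-1}$ such that independent demands with laws $P_{\omega\cdot x_t}$ cause regret at least $cL/f$.*

**Proof.** Put $r=T/N$, $\ell=\log(1+r)$ and $n_0=T/L=r/\ell$. Define
$$J=\lceil\tfrac1{12}\log_2(1+r)\rceil,\qquad n=\lfloor r/J\rfloor .$$
Since $r\ge1$, we have $J\le r$ and $\ell/9\le J\le2\ell$. Hence $n_0/4\le n\le9n_0$. The inequality $\ell\le r/\sqrt{1+r}$ gives $2^J\le2(1+r)^{1/12}\le2n_0^{1/6}$.

Let $\epsilon=\min\{\kappa^2/256,(96K)^{-1/2}\}$ and $\Delta=\epsilon/(f\sqrt{n_0})$. From $f\ge\kappa n_0^{-1/3}/32$ we obtain
$$2^J\Delta\le\frac{64\epsilon}\kappa\le\frac\kappa4,\qquad \frac{\Delta}{\sqrt f}\le\epsilon\Big(\frac{32}\kappa\Big)^{3/2}\le1,\qquad \frac{\epsilon^2}4\le nf^2\Delta^2\le9\epsilon^2.\tag{4}$$

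For each $i=2,\dots,N$, present the blocks $(i,1),\dots,(i,J)$ in this order. Block $(i,j)$ has $n$ periods with $x_t=\mathbf e_1+2^{j-J}\mathbf e_i$. Any remaining periods have $x_t=\mathbf e_1$. Draw independent fair bits $\sigma_{ij}\in\{0,1\}$ and set
$$\omega_i=\Delta\sum_{j=1}^J2^{J-j}\sigma_{ij}\in[0,\kappa/4].$$
Each doubling of a feature thus makes one more digit of its coefficient matter.

Let $R_{ij}$ be the expected regret in block $(i,j)$, averaged over the bits. Flipping $\sigma_{ij}$ moves $\omega\cdot x_t$ by $2^{k-j}\Delta$ in block $(i,k)$ and has no effect on the blocks of other features. Apply Lemma 3 to such a pair, with $m$ the last period of block $(i,j)$. By (3) and (4), the average of $X$ over the bits is at most
$$X_{ij}=K\Big[12\epsilon^2+f\sum_{k\le j}2^{k-j}R_{ik}\Big].$$
Summing over the block and using Jensen's inequality gives $R_{ij}\ge nf\Delta^2(1-\sqrt{X_{ij}})/16$.

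Let $\bar R$ be the average of $R_{ij}$ over all blocks. A second use of Jensen's inequality, together with $12K\epsilon^2\le1/8$, yields
$$\bar R\ge\frac{nf\Delta^2}{16}\Big(1-\sqrt{\tfrac18+2Kf\bar R}\Big).$$
Either $\bar R>1/(16Kf)$, or the square root is at most $1/2$ and $\bar R\ge\epsilon^2/(128f)$. There are $(N-1)J\ge L/18$ blocks, so some choice of the bits gives regret at least $cL/f$. □

A simpler form of the same argument produces the featureless term.

**Lemma 5.** *Let $f=\max\{\theta,\kappa/\sqrt n\}/32$. Suppose that $\chi(s;\nu,\nu')\le Kf^2|\nu-\nu'|^2$ at every level the policy can use. If $\nu$ is uniform on $[0,\kappa/4]$ and, given $\nu$, the demands of $n$ periods are i.i.d. with law $P_\nu$, then the expected regret in these periods is at least $cA(n)$.*

#### 4.1.2 Proof of Theorem 2(a)

It suffices to prove the bounds $cB$ and $cA$ separately. Throughout, $\Delta=|\nu-\nu'|$.

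**The term $B$.** Take
$$f=\tfrac1{32}\max\{\theta,\kappa(L/T)^{1/3}\},\tag{5}$$
so that $L/f\ge B$. Let $\Lambda(v)=\frac32([1-|v|]^+)^2$, which is a probability density, and define
$$\phi(v)=f\,\mathbf 1_{[-6,6]}(v)+(b-6f)\Lambda(v+5)+(h-6f)\Lambda(v-5).\tag{6}$$
Both bumps have weight between $\kappa/2$ and $1$, and the distribution function $\Phi$ satisfies $\Phi(0)=b$. Let $P_\nu$ be this law shifted by $\nu$. The instances of Lemma 4 then have i.i.d. errors, with $w_1\in[1/2,1]$ and $w_i=\omega_i/32$ for $i\ge2$.

We verify (3) for the indicator. Let $v=s-\nu$ and $\Delta\le\sqrt f$.

Suppose first that $|v|\le5$, and put $a=[|v|-4]^+$. Both $\Phi(v)$ and $1-\Phi(v)$ are at least $\kappa/4$. Within distance $\Delta$ of $v$ we have $\phi\le f+\frac32(a+\Delta)^2\le4f+3a^2$. Therefore
$$\chi\le\frac8\kappa\Delta^2(4f+3a^2)^2\le\frac8\kappa\Delta^2(32f^2+18a^4).$$
Integrating the nearer bump twice gives $G_\nu(s)\ge\kappa a^4/16$. Since $\Delta^2\le\sqrt f\Delta$, condition (3) holds with $K=2304/\kappa^2$.

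Suppose next that $|v|>5$, so that $G_\nu(s)\ge\kappa/16$. We bound $\chi$ by its value for fully observed demand, and apply joint convexity to the three components of (6). The uniform component has weight $12f$ and divergence $\Delta/6$. Each bump has divergence at most
$$2\int\big(\sqrt{\Lambda(v)}-\sqrt{\Lambda(v-\Delta)}\big)^2dv\le9\Delta^2,$$
because $\sqrt\Lambda$ is $\sqrt{3/2}$-Lipschitz and the integrand vanishes outside an interval of length $3$. Hence $\chi\le2f\Delta+9\Delta^2\le11\sqrt f\Delta$, and (3) holds again. Lemma 4 gives regret at least $cB$.

**The term $A$.** Let $\alpha=(h-6f)/3\ge\kappa/4$. For $\beta\in[0,1/2]$, consider the densities
$$\begin{aligned}\phi_\nu={}&f\,\mathbf 1_{[-6,6]}+(b-6f-f\nu)\mathbf 1_{[-6,-5]}+\alpha\mathbf 1_{[2,3]}\\&+(\alpha+(f-\beta)\nu)\mathbf 1_{[3,4]}+(\alpha+\beta\nu)\mathbf 1_{[5,6]}.\end{aligned}\tag{7}$$
On $[-5,2]$ the distribution function is $b+f(s-\nu)$, so this is a family with floor $f$. The three coefficients that depend on $\nu$ are at least $\kappa/8$. Even for fully observed demand, therefore,
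$$\chi\le\frac4\kappa\big(f^2+(f-\beta)^2+\beta^2\big)\Delta^2.\tag{8}$$
Take $\beta=0$, $f=\max\{\theta,\kappa/\sqrt T\}/32$, $x_t=\mathbf e_1$ and the same $\nu$ in all periods. Demand is then i.i.d., and Lemma 5 with $n=T$ gives regret at least $cA$ for every demand policy, hence for every indicator policy. □

**Remark.** The instances built from (6) satisfy Assumptions (a)–(f) of DHR, with any density constant below $32f$. To see this, move the intercept into the error, use the feature domain $\{\mathbf e_1+a\mathbf e_i:0\le a\le1,\ i\ge2\}$, and take their boxes to be $\Omega_0=[0,1/32]^N$ and
$$\Omega=[3/4,25/32]\times[0,1/32]^{N-1}.\tag{9}$$
For fixed $\theta>0$ and large $T$, our bound is $cN\log T/\theta$. The dimension-free $O(\log T/\theta)$ bound in Theorem 2(a) of their manuscript therefore cannot hold for arbitrary feature sequences. Its proof rests on their Lemma 3, which asserts strong convexity in the coefficients, although the one-period Hessian has rank one. This remark concerns the manuscript version only.

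### 4.2 Perishable Inventory Case

We use a standard property of the Newton update.

**Lemma 6.** *Let $0<\lambda\le1$ and $E[\xi_t^2\mid\mathcal F_t]\le4$ in (2). Let $v$ be a fixed vector with $v\cdot x_t\in[0,1]$ for all $t$, and put $a_t=(z_t-v)\cdot x_t$. Then*
$$E\sum_{t=1}^T(2\xi_ta_t-\lambda a_t^2)\le\|v\|^2+8L/\lambda .$$

Define $\psi_t(y)=(P(D_t<y\mid\mathcal F_t)-b)(y-y_t^*)$. For $|y-y_t^*|\le2$,
$$\psi_t(y)\ge G_t(y),\qquad \psi_t(y)\ge\tfrac\theta2(y-y_t^*)^2.\tag{10}$$
The first inequality is convexity. For $\theta>0$, the second follows from $|F_t(y)-b|\ge\min\{\theta|y-y_t^*|,\kappa\}$ and $\theta\le\kappa$. We also use $N\log2\le L\le B$.

In the high-density regime, $\lambda=\theta/2$. Apply Lemma 6 with $v=w^*$, for which $\|w^*\|^2\le N+3$. Each summand has conditional mean $2\psi_t(\hat y_t)-\theta a_t^2/2\ge G_t(\hat y_t)$. The regret is at most $N+3+16L/\theta\le20B$.

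In the low-density regime, take $v=w$. We have $E[\zeta_t\mid\mathcal F_t]=\lambda a_t$ and $E[\zeta_t^2\mid\mathcal F_t]\le1$, so Lemma 6 gives
$$E\sum_t(2g_ta_t+\lambda a_t^2)\le N+8L/\lambda.\tag{11}$$
The update of the safety stock satisfies
$$2g_t(c_t-q)\le\frac{(c_t-q)^2-(c_{t+1}-q)^2}{\varepsilon_t}+\varepsilon_t .$$
If $\theta=0$, then $\sum_t\varepsilon_t=A$. Otherwise put $k=\theta\sqrt T$. Then $\theta T/A=k^2/\log(1+k)\le k(1+k)$, and so
$$\sum_t\varepsilon_t\le\frac8\theta\log(1+k+k^2)\le16A.$$
Summation by parts yields
$$\sum_t2g_t(c_t-q)\le17A+\frac\theta8\sum_t(c_t-q)^2.\tag{12}$$

Since $\bar y_t-y_t^*=a_t+(c_t-q)$ and $\theta\le4\lambda$, inequality (10) implies
$$\frac\theta8(c_t-q)^2\le\frac\theta4(\bar y_t-y_t^*)^2+\frac\theta4a_t^2\le\frac12\psi_t(\bar y_t)+\lambda a_t^2 .$$
A probe has probability at most $1/4$, so $E[2g_t(\bar y_t-y_t^*)\mid\mathcal F_t]\ge\frac32\psi_t(\bar y_t)$. Adding (11) and (12), we obtain
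$$E\sum_t\psi_t(\bar y_t)\le N+8L/\lambda+17A.\tag{13}$$

A period without a probe has excess cost at most $G_t(\bar y_t)\le\psi_t(\bar y_t)$. A probe has excess cost at most $1$, and the expected number of probes is $\lambda^2T=B/4$. As $8L/\lambda=16B$, the regret is at most $20(A+B)$. This proves Theorem 2(b).

### 4.3 Nonperishable Inventory Case

The preceding argument bounds $E\sum_tG_t(\hat y_t)$ whether or not inventory carries over. Theorem 2(c) thus follows from the next lemma. Like Huh and Rusmevichientong (2009) and DHR, we follow the depletion of excess stock. We measure the excess from the clairvoyant level, however, so that changes in the features cannot increase it.

**Lemma 7.** *Under Assumptions (a)–(e), every policy satisfies $E\sum_tG_t(y_t)\le\frac2\rho E\sum_tG_t(\hat y_t)$.*

**Proof.** Let $\underline\delta$ be the essential infimum of the error and $\mu=\max\{\rho,-\underline\delta\}$. Nonnegativity of demand and Assumption (e) give $w\cdot x_t\ge\mu$. The variables $W_t=\mu+\delta_t$ are therefore i.i.d. in $[0,1]$ with mean $\mu$. By (c), $G_t(y)=G(y-y_t^*)$ for a single convex function $G$ with minimum $G(0)=0$.

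Put $r_t=y_t-y_t^*$ and $\hat r_t=\hat y_t-y_t^*$. If $y_t>\hat y_t$, then $y_t=y_{t-1}-D_{t-1}$, and hence
$$r_t=r_{t-1}-\delta_{t-1}-w\cdot x_t\le r_{t-1}-W_{t-1}.$$
Let $k\le t$ be the last period with $y_k=\hat y_k$. Then $\hat r_t\le r_t\le\hat r_k-(W_k+\dots+W_{t-1})$. If $r_t\le0$, then $G(r_t)\le G(\hat r_t)$. If $r_t>0$, then $G(r_t)\le G(\hat r_k)$ and $W_k+\dots+W_{t-1}<1$. In either case,
$$G(r_t)\le\sum_{j\le t}G(\hat r_j)\,\mathbf 1\{W_j+\dots+W_{t-1}<1\}.$$
The variable $\hat r_j$ is independent of $W_j,W_{j+1},\dots$. By Wald's identity, the expected number of $t\ge j$ for which the indicator equals one is at most $2/\mu\le2/\rho$. Summing over $t$ completes the proof. □

### 4.4 Limits of Shrinkage

FAI and DS project their coefficients onto a box known to contain $w^*$. A small box excludes the informative orders.

**Proposition 8.** *Let $\Omega$ be the box (9). In both inventory cases, every indicator policy with $\hat y_t=z_t\cdot x_t$ and $z_t\in\Omega$ has regret at least $cN\,A(T/N)$ on some instance satisfying (a)–(e) with $w^*\in\Omega$. If $\theta\le\sqrt{N/T}$, this is at least $c\sqrt{NT}$.*

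**Proof.** Let $n=\lfloor T/N\rfloor$, and use the shifts of (6) with $f$ as in Lemma 5. For each $i\ge2$, present $\mathbf e_1+\mathbf e_i$ for $n$ periods, with demand law $P_{\omega_i}$. Take the $\omega_i$ independent and uniform on $[0,\kappa/4]$.

All levels of the policy have $s\in[0,2]$, where the density equals $f$. Thus $\chi\le8f^2|\nu-\nu'|^2/\kappa$. Observations from earlier blocks are independent of $\omega_i$ and act as internal randomness, so Lemma 5 applies to each block. The total is at least $c(N-1)A(n)$, and $A(n)\ge A(T/N)/2$ by concavity. □

## 5 The Price of Censoring

### 5.1 Motivation

Sales contain more than one bit. Under i.i.d. errors, the features shift the lower tail of demand, and sales display that tail at no cost. A promotion, however, may mainly change the chance of a surge, which sales display only when stock is high. To allow this, we weaken Assumption (c).

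(c′) $E[\delta_t\mid\mathcal F_t]=0$, and one unknown constant $q$ is a $b$-quantile of $\delta_t$ given $\mathcal F_t$ for all $t$.

For perishable inventory the optimal level is still $y_t^*=w\cdot x_t+q$, the mean demand plus a constant safety stock.

### 5.2 Sales versus Uncensored Demand

**Theorem 9.** *Consider perishable inventory under Assumptions (a), (b), (c′) and (d).*

*a. The minimax regrets of indicator policies and of sales policies both lie between $c(A+B)$ and $20(A+B)$.*

*b. The minimax regret of demand policies lies between $c(A+L)$ and $20(A+L)$.*

**Proof.** Section 4.2 uses (c) only through (c′), which gives the upper bound in part (a). For part (b), run the low-density step with $\lambda=1$, no probes, and $\zeta_t=z_t\cdot x_t-D_t$ in every period. We again have $E[\zeta_t\mid\mathcal F_t]=\lambda a_t$ and $\xi_t^2\le4$. Hence (13) holds, and the regret is at most $N+8L+17A$.

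The lower bound $cA$ was proved in Section 4.1.2 for all demand policies. For the other terms, use the family (7) with $\beta=(1-9f)/2$. The derivative of its mean with respect to $\nu$ is
$$\tfrac{11}2f+\tfrac72(f-\beta)+\tfrac{11}2\beta=1 .$$
The mean and the $b$-quantile therefore move together, and the instances of Lemma 4 satisfy (c′). Inequality (8) gives $\chi\le4\Delta^2/\kappa$ for every kind of observation.

For demand policies, take $f=\kappa/32$. Then (3) holds with $K=4/(\kappa f^2)$, which depends only on $b$. Lemma 4 gives regret at least $cL$.

For sales policies, take $f$ as in (5). If $s\le3$, the two laws of sales differ in at most two places. Their densities differ by at most $f\Delta$ on $[-6,-5]$. Their atoms at $s$, each of mass at least $\kappa/4$, differ by at most $f\Delta$. Thus $\chi\le6f^2\Delta^2/\kappa$.

If $s>3$, the mass $\alpha$ on $[2,3]$ forces $G_\nu(s)\ge\alpha/2\ge\kappa/8$. For $\Delta\le\sqrt f$ it follows that
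$$\chi\le\frac{4\Delta^2}\kappa\le\frac{32}{\kappa^2}\sqrt f\,\Delta\,G_\nu(s).$$
Condition (3) holds, and Lemma 4 gives regret at least $cB$. Indicator policies are sales policies, so the bound covers them too. □

Two special cases show the size of the gap. For fixed $N$ and $\theta>0$ and large $T$, censoring changes the rate from $(N+1/\theta)\log T$ to $(N/\theta)\log T$. For $\theta=0$ and $N$ of order $\sqrt T/\log T$, it changes the rate from $\sqrt T$ to $T^{2/3}$.

## 6 Conclusion

For bounded linear demand with i.i.d. errors, the regret attainable from stockout indicators is of order $A+B$. The term $B$ cannot be removed by a better use of the same signal. When the density near the optimal level is low, attaining it can require orders far from that level. For perishable inventory whose error law varies around a constant safety stock, sales records do not improve this rate, while uncensored demand does. In that setting, recording lost sales has a value that is absent from the featureless problem.

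## Appendix

**Proof of Proposition 1.** The conditional expected cost is convex with right derivative $F_t(y)-b$, so the $b$-quantile $y_t^*$ minimizes it. Both this quantile and the mean $w\cdot x_t$ lie in $[0,1]$, which gives $|q|\le1$. Under (c), nonnegativity of demand implies $w\cdot x_{t+1}\ge-\operatorname{ess\,inf}\delta\ge-\delta_t$. Thus $y_t^*-D_t=q-\delta_t\le y_{t+1}^*$, and the levels are feasible. □

**Proof of Lemma 3.** Let $Q,Q'$ be the laws of the policy's randomness and its first $m$ observations in the two systems. Let $M$ be the corresponding law when each observation is drawn from the average of its two conditional laws. For densities $p,p'$, the inequality $\log x\le x-1$ gives
$$\mathrm{KL}\Big(p\,\Big\|\,\frac{p+p'}2\Big)\le\frac12\int\frac{(p-p')^2}{p+p'} .$$
By the chain rule, $\mathrm{KL}(Q\|M)+\mathrm{KL}(Q'\|M)\le X$. Pinsker's inequality and the triangle inequality then give $\mathrm{TV}(Q,Q')\le\sqrt X$.

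Every level $s$ is at distance at least $|\nu_t-\nu_t'|/2$ from one of the two quantiles. The floor on the density therefore gives $G_{\nu_t}(s)+G_{\nu'_t}(s)\ge f(\nu_t-\nu'_t)^2/8$. Integrate this inequality against $\min\{Q,Q'\}$, whose mass is at least $1-\sqrt X$. □

**Proof of Lemma 5.** Write $\nu=\frac\kappa4\sum_{j\ge1}2^{-j}\sigma_j$ with independent fair bits. For period $t$, take the smallest $j\ge1$ such that $\Delta=\kappa2^{-j}/4$ satisfies $Kf^2\Delta^2t\le1/4$. Then $\Delta^2\ge c/(1+f^2t)$. Apply Lemma 3 with $m=t$ to the flip of $\sigma_j$, and average over the bits. The expected regret in period $t$ is at least $f\Delta^2/32$. The total is at least
$$c\sum_{t=1}^n\frac f{1+f^2t}\ge\frac cf\log(1+f^2n)\ge c\,\frac{\log(1+32f\sqrt n)}{32f},$$
where the last step uses $f\sqrt n\ge\kappa/32$. If $32f=\theta$, the last fraction equals $A(n)$. Otherwise it equals $\sqrt n\log(1+\kappa)/\kappa\ge\sqrt n/2\ge A(n)/2$. □

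**Proof of Lemma 6.** The set onto which $\tilde z_t$ is projected contains $v$, so $\|z_t-v\|_{V_{t-1}}\le\|\tilde z_t-v\|_{V_{t-1}}$. Expanding (2) gives
$$\|\tilde z_{t+1}-v\|_{V_t}^2\le\|\tilde z_t-v\|_{V_{t-1}}^2+\lambda a_t^2-2\xi_ta_t+\xi_t^2\,x_t^\top V_t^{-1}x_t .$$
The factor $x_t^\top V_t^{-1}x_t$ is $\mathcal F_t$-measurable, and
$$\lambda\sum_tx_t^\top V_t^{-1}x_t=\sum_t\Big(1-\frac{\det V_{t-1}}{\det V_t}\Big)\le\log\det V_T\le N\log\Big(1+\frac{2T}N\Big)\le2L .$$
Sum the first inequality over $t$ and take expectations. □
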